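# MEMORY OF POISSON INITIAL CONDITIONS IN THE CIRCULAR DYSON MODEL: DEPENDENCE ON THE NUMERATOR OF β/2

Claude

*Autonomous unpublished manuscript*

> For the log-gas on a circle started from independent uniform particles, Forrester and Nagao found that the two-time density correlation at wave number $k$ decays exponentially, at a rate which is smooth in $\beta$. It is asked how much of this decay remains when the density at time $\tau$ is correlated with an arbitrary function of the initial state. The relevant quantity is the variance per particle of the conditional mean of a density mode, in the thermodynamic limit at density $\rho$. Its upper and lower decay rates, divided by $k^2$, are shown to tend as $k\to\infty$ to $1/p$ when $\beta/2=p/q$ in lowest terms, and to $0$ when $\beta$ is irrational. The two-point correlation alone would give $2/\beta$. A lower bound by a power of $\tau$ is proved at $k=2\pi\rho m$ for $m=1,\dots,p$, and for every positive integer $m$ when $\beta$ is irrational. When $\beta/2$ or $2/\beta$ is an integer, an exact integral formula shows that the decay is exponential at all other $k>0$.

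## 1 Introduction

In Dyson's circular Brownian motion [1], $N$ particles diffuse on a circle of circumference $L$ while repelling logarithmically. Averages evolve under the backward Fokker-Planck operator
$$
\mathcal L^\dagger=\sum_{j=1}^N\Big(\frac1\beta\frac{\partial^2}{\partial x_j^2}-\frac{\partial W}{\partial x_j}\frac{\partial}{\partial x_j}\Big),\qquad W=-\sum_{j<l}\log|e^{2\pi ix_j/L}-e^{2\pi ix_l/L}|. \tag{1.1}
$$
We will only apply $e^{\tau\mathcal L^\dagger}$ to symmetric trigonometric polynomials, on which it is unambiguous for every $\beta>0$. By Poisson initial conditions we mean that the starting positions $x_j^{(0)}$ are independent and uniform. For $\beta=1,2,4$ the model then describes the passage of a spectrum from uncorrelated levels to random matrix statistics.

Forrester and Nagao [2] studied the correlation $\rho^T_{(n,1)}$ between $n$ particles of this initial state and the density at time $\tau$. For $n=1$, in the thermodynamic limit at density $\rho$, its Fourier transform is
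$$
\tilde S(k;\tau)=\rho\,e^{-k^2\tau/\beta-\pi\rho|k|\tau}. \tag{1.2}
$$
Thus, as measured against a linear statistic, every density mode forgets the initial state exponentially fast, and short waves forget it fastest.

Our concern is how far this conclusion extends beyond linear statistics. Fix $k>0$, let $L=2\pi K/k$ with $K$ a positive integer, and put
$$
f(x^{(0)})=\mathbb E\Big[\sum_{j=1}^Ne^{ikx_j(\tau)}\,\Big|\,x^{(0)}\Big],\qquad M(k;\tau)=\lim_{\substack{K\to\infty\\ N/L\to\rho}}\frac1N\,\mathbb E|f|^2 . \tag{1.3}
$$
We call $M$ the memory of the mode. Indeed $\mathbb E|f|^2$ is the largest squared modulus of the covariance between the mode at time $\tau$ and a function of $x^{(0)}$ of unit variance. Let $\gamma_-(k)$ and $\gamma_+(k)$ be the lower and upper limits of $-\tau^{-1}\log M(k;\tau)$ as $\tau\to\infty$. Since $M\ge(\tilde S/\rho)^2$,
$$
\gamma_-(k)\le\gamma_+(k)\le 2k^2/\beta+2\pi\rho k, \tag{1.4}
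$$
and a full extension of the decay in (1.2) would be equality throughout.

Write $\beta/2=p/q$ in lowest terms when $\beta$ is rational, and set $p=\infty$ otherwise. We will prove the following.

**(A)** *For every $\beta>0$,*
$$
\lim_{k\to\infty}\frac{\gamma_\pm(k)}{k^2}=\begin{cases}1/p,&\beta/2=p/q,\\ 0,&\beta\text{ irrational.}\end{cases} \tag{1.5}
$$
*For irrational $\beta$ the rates themselves tend to zero, with $\limsup_{k\to\infty}k\gamma_+(k)\le(\pi\rho)^3$.*

**(B)** *For every $\beta>0$ and every positive integer $m\le p$ there is a constant $C$ such that, for all large $\tau$,*
$$
M(2\pi\rho m;\tau)\ge C^{-1}\tau^{-(4m^2/\beta+2m-3/2)}. \tag{1.6}
$$

**(C)** *If $\beta/2$ or $2/\beta$ is an integer, then $\gamma_-(k)>0$ for every $k>0$ other than $2\pi\rho m$, $m=1,\dots,p$.*

So the coefficient $2/\beta=q/p$ in (1.4) is the true one exactly when $\beta$ is an even integer. In general it must be replaced by Thomae's function of $2/\beta$. In particular, all sufficiently short waves lose their memory exponentially fast if and only if $\beta$ is rational.

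The closest earlier results are of two kinds. For $\beta=2$ the equal-time form factor is known [3, 4, 5]. There $M$ can be recognised as the first term of Eq. (3.24) of Kunz and Shapiro [5], which rests on a contour integral of Brézin and Hikami [6]. Statements (A)–(C) at $\beta=2$ follow from that formula. Supersymmetry treatments of the orthogonal and symplectic transitions are given in [7].

Secondly, for equilibrium initial conditions and rational $\beta$, the density creates exactly $q$ particles and $p$ holes of the Calogero-Sutherland model [8, 9]. This selection rule determines the support of the dynamic structure factor (see also [10]), and it is the source of the arithmetic in (1.5). In equilibrium the Jack polynomials are orthogonal, so the memory is a sum of positive terms and its decay can be read off from the spectrum. With Poisson initial conditions orthogonality is lost, the terms have both signs, and the rates are different already at $\beta=2$.

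In Section 2 we express $M$ through the kernels which make up the correlations $\rho^T_{(n,1)}$. Lower bounds on $M$ are derived in Section 3 and upper bounds in Section 4. Section 5 discusses the results and what they leave open. Two integrals are estimated in the Appendix.

## 2 The conditional density

### 2.1 Formalism

Throughout we use
$$
\theta=\beta/2,\qquad\alpha=2/\beta,\qquad\lambda=k^2\tau,\qquad r=2\pi\rho/k,
$$
so that $N/K\to r$. Constants $C,C_0,C_1,\dots$ are independent of $\lambda$, $n$ and $K$.

Let $z_j=e^{2\pi ix_j/L}$ and $\mathsf p_a=\sum_jz_j^a$. On symmetric polynomials homogeneous of degree $K$ we have $\mathcal L^\dagger=-\beta^{-1}(2\pi/L)^2(D_\theta+\theta NK)$, where
$$
\begin{aligned}
D_\theta&=\sum_j(z_j\partial_{z_j})^2+\theta\sum_{i<j}\frac{z_i+z_j}{z_i-z_j}(z_i\partial_{z_i}-z_j\partial_{z_j})-\theta N\sum_jz_j\partial_{z_j}\\
&=\sum_{a,b\ge1}\big(ab\,\mathsf p_{a+b}\partial_{\mathsf p_a}\partial_{\mathsf p_b}+\theta(a+b)\mathsf p_a\mathsf p_b\partial_{\mathsf p_{a+b}}\big)+(1-\theta)\sum_{a\ge1}a^2\mathsf p_a\partial_{\mathsf p_a}.
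\end{aligned}\tag{2.1}
$$
The second form does not involve $N$. Hence
$$
f=e^{-\lambda N/2K}\mathcal F,\qquad\mathcal F=\exp\Big(-\frac{\lambda D_\theta}{2\theta K^2}\Big)\mathsf p_K, \tag{2.2}
$$
where $\mathcal F$ is a symmetric function independent of $N$.

For positive integers $\mu_1,\dots,\mu_n$ with sum $K$, write the coefficient of $z_1^{\mu_1}\cdots z_n^{\mu_n}$ in $\mathcal F$ as $K^{1-n}g_n^K(\mu;\lambda)$. For $a>b$, the pair operator in (2.1) sends $z_1^az_2^b+z_1^bz_2^a$ to
$$
(a-b)\Big(z_1^az_2^b+z_1^bz_2^a+2\sum_{0<u<a-b}z_1^{a-u}z_2^{b+u}\Big).
$$
Comparing coefficients therefore gives
$$
\partial_\lambda g_n^K=-\mathcal Ag_n^K-\mathcal Bg_{n-1}^K,\qquad g_n^K\big|_{\lambda=0}=\delta_{n,1}, \tag{2.3}
$$
with
$$
\mathcal A=\frac1{2K^2}\Big(\alpha\sum_i\mu_i^2-nK+\sum_{i<j}T_{ij}\Big),\qquad \mathcal Bg(\mu)=\frac1K\sum_{i<j}(\mu_i+\mu_j)g(\mu^{ij}),
$$
$$
T_{ij}g(\mu)=|\mu_i-\mu_j|g(\mu)+2\sum_{0<u<\min(\mu_i,\mu_j)}(\mu_i+\mu_j-2u)g(\mu^{ij,u}).
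$$
Here $\mu^{ij}$ has the pair $\mu_i,\mu_j$ replaced by its sum, and $\mu^{ij,u}$ has it replaced by the pair $\mu_i+\mu_j-u,\,u$.

Since $T_{ij}$ has non-negative coefficients and $T_{ij}1=2\mu_i\mu_j-\mu_i-\mu_j$, in the supremum norm $\|\mathcal A\|\le A:=1+\alpha/2$, while $\|\mathcal B\|=n-1$. The derivative of $g_n^K$ of order $n-1+j$ at $\lambda=0$ is a sum of $\binom{n-1+j}{j}$ words in $\mathcal A$ and $\mathcal B$, each of norm at most $A^j(n-1)!$. Thus
$$
g_n^K=\lambda^{n-1}\sum_{j\ge0}\lambda^jg^K_{n,j}(\mu),\qquad|g^K_{n,j}|\le A^j/j!. \tag{2.4}
$$

Furthermore, $T_{ij}$ maps a symmetric polynomial to a polynomial whose degree is greater by at most two. To see this, note that the expression valid for $\mu_j\le\mu_i$ is a polynomial. It is unchanged on exchanging $\mu_i$ and $\mu_j$, because the summand is odd under $u\mapsto\mu_i+\mu_j-u$. On substituting $K=\sum\mu_i$ it follows that
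$$
K^{2j+n-1}g^K_{n,j}(\mu)\ \text{ is a fixed polynomial in }\mu\text{ of degree at most }2j+n-1. \tag{2.5}
$$

### 2.2 The thermodynamic limit

Let $\Sigma_n$ be the simplex $t_i\ge0$, $\sum t_i=1$. Give it the measure $dt=dt_1\cdots dt_{n-1}$, of total mass $1/(n-1)!$, and let $\|\cdot\|$ now denote the $L^2$ norm. By (2.4) and (2.5), $g_n^K$ converges uniformly in $t=\mu/K$ to a continuous function $g_n(t;\lambda)$. This is entire in $\lambda$, with
$$
|g_n(t;\lambda)|\le|\lambda|^{n-1}e^{A|\lambda|}. \tag{2.6}
$$
Monomials are orthonormal under the initial law. By dominated convergence the limit (1.3) therefore exists, and
$$
M=\sum_{n\ge1}M_n,\qquad M_n=M_n(r,\lambda)=e^{-r\lambda}\frac{r^{n-1}}{n!}\|g_n\|^2. \tag{2.7}
$$
It will be important that $g_n$ does not depend on $r$.

The kernels determine the correlations of [2]. In $n$ variables $z_j=e^{ix_j/K}$, the function $\mathcal F$ converges locally uniformly in complex $x$ and $\lambda$ to
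$$
F_\lambda(x)=\sum_{\emptyset\ne S\subset\{1,\dots,n\}}\int_{\Sigma_{|S|}}g_{|S|}(t;\lambda)\prod_{j\in S}e^{it_jx_j}\,dt. \tag{2.8}
$$
The limiting Fourier coefficient of $\rho^T_{(n,1)}$ is then $\rho^ne^{-r\lambda/2}F_\lambda(kx^{(0)})$. With the same substitution, $-D_\nu/2K^2$ tends to
$$
\mathcal G_\nu=\frac12\sum_j\partial_{x_j}^2+\nu\sum_{i\ne j}\frac{\partial_{x_i}}{x_i-x_j},
$$
so that
$$
\partial_\lambda F_\lambda=\alpha\mathcal G_\theta F_\lambda,\qquad F_0=\sum_je^{ix_j}. \tag{2.9}
$$

In particular $g_1=e^{-\alpha\lambda/2}$, so $M_1=(\tilde S/\rho)^2$. From (2.6) and (2.7), $M\le e^{(2A+2\sqrt r-r)\lambda}$. Together with (1.4) this gives $\gamma_\pm(k)\sim2\pi\rho k$ as $k\to0$, so for long waves the rate in (1.2) does extend to leading order. For $\beta=2$ the solution of (2.3) gives $g_n=(-\lambda)^{n-1}e^{-\lambda/2}$, and we recover the Bessel function term of [5],
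$$
M=e^{-(1+r)\lambda}\frac{I_1(2\sqrt r\lambda)}{\sqrt r\lambda}\qquad(\beta=2). \tag{2.10}
$$

### 2.3 A bound uniform in the density

We next use the gradient estimate of Bakry and Émery [11]. Let $V=\sum_j|\partial_jf|^2$. Away from collisions $W$ is convex, so
$$
(\partial_\tau-\mathcal L^\dagger)V=-\frac2\beta\sum_{i,j}|\partial_i\partial_jf|^2-2\sum_{i,j}(\partial_i\partial_jW)\,\partial_i\bar f\,\partial_jf\le0.
$$
The left side is a trigonometric polynomial, so the inequality holds everywhere.

At a maximum of $V$, the drift term of a pair $i,j$ vanishes if $x_i\ne x_j$. If $x_i=x_j$, it is a positive multiple of $(\partial_i-\partial_j)^2V\le0$. The maximum principle thus applies for all $\beta>0$, and gives $V\le Nk^2$.

By Parseval's identity, a monomial $z^\mu$ containing $n$ variables enters $\mathbb EV$ with weight $(2\pi/L)^2\sum\mu_i^2\ge k^2/n$. Hence
$$
M_n(r,\lambda)\le n\qquad\text{for all }r,\lambda>0. \tag{2.11}
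$$
By (2.6), the terms of (2.7) with $n>C\lambda$ have a sum tending to zero when $C$ is large. So $M$ grows at most polynomially, and $\gamma_-\ge0$.

## 3 Lower bounds

Let $\langle\cdot\rangle_{m,\nu}$ denote the average over $y\in\mathbb R^m$ with density proportional to $\prod_{i<j}|y_i-y_j|^{2\nu}e^{-|y|^2/2}$. The mean $\bar y$ is Gaussian with variance $1/m$, and is independent of the centred vector $\zeta=(y_l-\bar y)$. For symmetric $G$, bounded together with its derivatives, integration by parts gives
$$
\frac d{ds}\langle G(\sqrt s\,y)\rangle_{m,\nu}=\langle(\mathcal G_\nu G)(\sqrt s\,y)\rangle_{m,\nu}. \tag{3.1}
$$
The arithmetic enters through the following formula, proved in the Appendix. As $\sigma\to\infty$,
$$
\phi_{m,\nu}(\sigma):=\Big\langle\sum_le^{i\sigma\zeta_l}\Big\rangle_{m,\nu}=\sigma^{-(m-1)(1+m\nu)}\Big(C_{m,\nu}\prod_{l=1}^{m-1}(-2\sin\pi l\nu)+o(1)\Big), \tag{3.2}
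$$
with $C_{m,\nu}>0$.

### 3.1 Coincident initial particles

Let $\theta=p/q$, and take $q$ variables in (2.8). By (2.9) and (3.1), $\langle F_{\lambda-s}(\sqrt{\alpha s}\,y)\rangle_{q,\theta}$ does not depend on $s$. Therefore
$$
F_\lambda(0,\dots,0)=e^{-\lambda/2p}\phi_{q,\theta}(\sqrt{\alpha\lambda}).
$$
None of $\theta,\dots,(q-1)\theta$ is an integer, so by (3.2) the last factor decays at most as a power. By (2.8), for each large $\lambda$ some $n\le q$ has $\|g_n\|\ge\lambda^{-C}e^{-\lambda/2p}$. Then (2.7) gives
$$
\gamma_+(k)\le k^2/p+2\pi\rho k. \tag{3.3}
$$

### 3.2 The wave numbers $2\pi\rho m$

Now let $\beta>0$ be arbitrary and $m\le p$. We first derive a sum rule for the kernels. The second form of (2.1) shows that the substitution $\mathsf p_a\mapsto-\alpha\mathsf p_a$ turns $D_\theta$ into $-\theta D_\alpha$. This is the duality of Jack polynomial theory [12]. It turns $\mathcal F$ into $-\alpha\exp(\lambda D_\alpha/2K^2)\mathsf p_K$.

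We need its effect on the sum of $z_{j_1}^{\mu_1}\cdots z_{j_n}^{\mu_n}$ over distinct indices. In $m$ variables the image of this sum is
$$
(-1)^n\,\mathbb E\prod_{i=1}^n\sum_{l=1}^mX_lz_l^{\mu_i},
$$
where the $X_l$ are independent gamma variables with moments $\mathbb EX_l^j=(\alpha)_j$. Indeed, for a positive integer $h$ the substitution $\mathsf p_a\mapsto h\mathsf p_a$ repeats each variable $h$ times. A variable used $j$ times then carries the factor $h(h-1)\cdots(h-j+1)$. The resulting identity is polynomial in $h$, so we may put $h=-\alpha$.

Set $z_l=e^{iw_l/K}$ and let $K\to\infty$. By (2.4), the image of $\mathcal F$ converges locally uniformly to
$$
\tilde F_\lambda(w)=\sum_{n\ge1}\frac{(-1)^n}{n!}\int_{\Sigma_n}g_n(t;\lambda)\,\mathbb E\prod_{i=1}^n\sum_{l=1}^mX_le^{it_iw_l}\,dt.
$$
This function is bounded with its derivatives for real $w$, and satisfies
$$
\partial_\lambda\tilde F_\lambda=-\mathcal G_\alpha\tilde F_\lambda,\qquad\tilde F_0=-\alpha\sum_le^{iw_l}.
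$$
By (3.1), $\langle\tilde F_\lambda(\sqrt{s+\lambda}\,y)\rangle_{m,\alpha}$ is independent of $\lambda$ for each $s\ge0$. Adding $a$ to every $w_l$ multiplies $\tilde F_\lambda$ by $e^{ia}$, so $\bar y$ can be integrated out. Taking $s=\lambda^2-\lambda$, we obtain for $\lambda\ge1$
$$
\langle\tilde F_\lambda(\lambda\zeta)\rangle_{m,\alpha}=-\alpha e^{\lambda/2m}\phi_{m,\alpha}\big(\sqrt{\lambda^2-\lambda}\big). \tag{3.4}
$$

Next we use a theorem of Dumitriu and Edelman [13, Theorem 2.12]. Let $J$ be the real symmetric tridiagonal $m\times m$ matrix with independent entries, standard normal on the diagonal and distributed as $\chi_{2\alpha(m-i)}/\sqrt2$ in position $(i,i+1)$. Its eigenvalues have the law $\langle\cdot\rangle_{m,\alpha}$. The squared first components of its eigenvectors are independent of the eigenvalues, and have the law of $(X_l/\sum X)_l$.

The sum $\sum X$ is independent of these ratios and has moments $(m\alpha)_n$. The left side of (3.4) therefore equals
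$$
\sum_{n\ge1}(-1)^n\frac{(m\alpha)_n}{n!}\int_{\Sigma_n}g_n\ell_n\,dt,\qquad\ell_n(t)=\mathbb E\Big[e^{-i\lambda\operatorname{Tr}J/m}\prod_{i=1}^n(e^{i\lambda t_iJ})_{11}\Big]. \tag{3.5}
$$
Since $|\ell_n|\le1$, (2.6) shows that for large $C_0$ the terms with $n>C_0\lambda$ contribute $O(1)$.

For the other terms we need the cancellation within $\ell_n$. We expose it by moving the contour of the single Gaussian variable $J_{11}$ up by $i\eta/\lambda$, where $\eta>0$. The resulting matrices are the rank one non-Hermitian perturbations studied by Kozhan [14]. The matrix element in (3.5) becomes the first component $\psi_1(t)$ of
$$
\psi(t)=\exp\big(t(i\lambda J-\eta\,e_1e_1^T)\big)e_1 .
$$
Now $\frac d{dt}|\psi|^2=-2\eta|\psi_1|^2$. Hence, whatever the real matrix $J$,
$$
|\psi_1(t)|\le1,\qquad\int_0^\infty|\psi_1(t)|^2dt\le\frac1{2\eta}.
$$
The shift multiplies the modulus of the trace factor by $e^{\eta/m}$, and that of the Gaussian density by $e^{\eta^2/2\lambda^2}$. Minkowski's inequality then gives
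$$
\|\ell_n\|\le e^{\eta/m+\eta^2/2\lambda^2}(2\eta)^{-(n-1)/2}. \tag{3.6}
$$

Choose $\eta=mn/2$. At $r=1/m$, (2.7) reads $\|g_n\|^2=n!\,m^{n-1}e^{\lambda/m}M_n$. By Stirling's formula, for $n\le C_0\lambda$,
$$
\frac{(m\alpha)_n}{n!}\|g_n\|\,\|\ell_n\|\le Ce^{\lambda/2m}n^{m\alpha-1/4}M_n^{1/2}.
$$
The exponential factor is the same as in (3.4). Since $m\le p$, none of $\alpha,\dots,(m-1)\alpha$ is an integer. So (3.2), (3.4) and the Cauchy-Schwarz inequality give, for large $\lambda$,
$$
\lambda^{-(m-1)(1+m\alpha)}\le C\lambda^{m\alpha+1/4}\Big(\sum_{n\le C_0\lambda}M_n(1/m,\lambda)\Big)^{1/2}. \tag{3.7}
$$
Squaring proves (B).

### 3.3 Irrational $\beta$

By (3.7), for each large $\lambda$ there is an $n\le C_0\lambda$ with $M_n(1/m,\lambda)\ge\lambda^{-C}$. Put $x=(n-1)/\lambda$. For every $r>0$, (2.7) and (2.11) give
$$
n\ge M_n(r,\lambda)=M_n(1/m,\lambda)\exp\big\{\lambda(1/m-r+x\log mr)\big\}. \tag{3.8}
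$$
Any limit point of $x$ as $\lambda\to\infty$ therefore satisfies $x\log mr\le r-1/m$ for all $r>0$. This forces $x=1/m$. Using the equality in (3.8) as a lower bound for $M$, we obtain for all $k>0$ and all $m\le p$
$$
\gamma_+(k)\le\frac{k^2}m\,(mr-1-\log mr). \tag{3.9}
$$

For irrational $\beta$ and large $k$ we may take $m$ to be the integer nearest to $1/r$. Then $|mr-1|\le r/2$, and the right side of (3.9) is at most $(1+o(1))k^2r^3/8$. As $k^2r^3/8=(\pi\rho)^3/k$, this proves (A) for irrational $\beta$.

## 4 Upper bounds

### 4.1 General rational $\beta$

Let $\theta=p/q$. Taking absolute values in the Jack polynomial expansion gives a bound which diverges as $K\to\infty$, owing to cancellations of the kind met in [2] for $n=2$. We therefore take absolute values only for $K$ of order $\lambda$, and then extrapolate in $1/K$.

For a box $(i,j)$ of a partition $\kappa$, let $a$ and $l$ be its arm and leg lengths, and let $\chi=j-1-\theta(i-1)$. The monic Jack polynomials satisfy [12, 8]
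$$
\mathsf p_K=\sum_{|\kappa|=K}u_\kappa P_\kappa,\qquad u_\kappa=\frac{K\prod_{(i,j)\ne(1,1)}\chi}{\prod(a+\theta l+1)},\qquad P_\kappa(1^n)=\prod\frac{\theta n+\chi}{a+\theta l+\theta}. \tag{4.1}
$$
The monomial coefficients of $P_\kappa$ are non-negative [15], so in $n$ variables each is at most $P_\kappa(1^n)$. In $n$ variables only partitions with at most $n$ rows occur. For these, the eigenvalue of $D_\theta$ is
$$
\sum_i\kappa_i^2-\theta\sum_i(2i-1)\kappa_i\ \ge\ \sum_i\kappa_i^2-\theta nK.
$$

Suppose $n\le\lambda\le K$. If $u_\kappa\ne0$ then $\kappa$ omits the box $(q+1,p+1)$, at which $\chi=0$. There are at most $(K+1)^{p+q}$ such partitions. Each has at most $pn$ boxes below row $q$, so $\sum\kappa_i^2\ge(K^2-2pnK)/q$. Its time factor in $\mathcal F$ is thus at most $e^{-\lambda/2p+3n/2}$.

With $\theta_0=\min(1,\theta)$, (4.1) gives
$$
|u_\kappa|P_\kappa(1^n)\le\frac K\theta\prod_{(i,j)\in\kappa}\Big(\frac{\theta n+j-1}{a+\theta l+\theta_0}\Big)^2.
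$$
Before squaring, each of the first $q$ rows contributes at most
$$
\frac{(\theta n)_{\kappa_i}}{(\theta_0)_{\kappa_i}}\le\frac K{\theta_0}\binom{K+pn}{pn}.
$$
Below row $q$ there are at most $p$ columns, and the denominators are at least $\theta_0(l+1)$. Each such column contributes at most $e^{(\theta n+p)/\theta_0}$. Collecting these bounds, and using $K\le(2K/n)^n$, we find
$$
|g_n^K|\le\lambda^{n-1}e^{-\lambda/2p}(2K/n)^{C_1n}\qquad(n\le\lambda\le K). \tag{4.2}
$$

Fix $t\in\Sigma_n$. For $K\ge n$ let $\mu$ be $(1,\dots,1)$ plus a multinomial vector with $K-n$ trials and probabilities $t$. By (2.5), $\mathbb Eg^K_{n,j}(\mu)$ is a polynomial in $1/K$ of degree at most $2j+n-1$. Its value at zero is the corresponding Taylor coefficient of $g_n(t;\lambda)$.

Choose $C_2$ so that $\sum_{j>C_2\lambda}(A\lambda)^j/j!\le e^{-\lambda}$ for large $\lambda$, and define a polynomial $Q$ by
$$
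Q(1/K)=\sum_{j\le C_2\lambda}\lambda^j\,\mathbb Eg^K_{n,j}(\mu).
$$
Its degree is at most $d_0=\lceil(2C_2+1)\lambda\rceil$. By (2.4), $|Q(1/K)|\le e^{A\lambda}$. Also $Q(1/K)$ and $Q(0)$ lie within $e^{-\lambda}$ of $\lambda^{1-n}\mathbb Eg_n^K$ and $\lambda^{1-n}g_n(t;\lambda)$ respectively.

For positive integers $\Lambda,d$, consider the nodes $1/K_i$, where $K_i=\Lambda(d+i)$ and $0\le i\le d$. For $|\epsilon|\le1/(2\Lambda d)$ their Lagrange basis polynomials satisfy
$$
\sum_{i=0}^d\Big|\prod_{l\ne i}\frac{K_i(\epsilon K_l-1)}{K_l-K_i}\Big|\le\sum_{i=0}^d\frac{(4d)^d}{i!\,(d-i)!}\le(8e)^d. \tag{4.3}
$$
We use this twice. With $\Lambda=1$ and $d=d_0$ it gives $|Q(\epsilon)|\le e^{C_3\lambda}$ on the disc $|\epsilon|\le1/(2d_0)$. The coefficient of $\epsilon^l$ in $Q$ is therefore at most $e^{C_3\lambda}(2d_0)^l$ in modulus.

Next fix a small $\delta>0$, put $d=\lceil\delta\lambda\rceil$, and let $Q_d$ be the Taylor polynomial of $Q$ of degree $d$. If $\Lambda=\Lambda(\delta)$ is large enough, then every $K_i\ge\lambda$, and at the nodes
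$$
|Q-Q_d|\le e^{C_3\lambda}\sum_{l>d}\Big(\frac{2d_0}{\Lambda d}\Big)^l\le e^{-\lambda}.
$$
Since $Q(0)=Q_d(0)$, applying (4.3) to $Q_d$ and using (4.2) at the nodes gives
$$
\lambda^{1-n}|g_n(t;\lambda)|\le4(8e)^de^{-\lambda/2p}(4\Lambda d/n)^{C_1n}.
$$
There is an $\varepsilon=\varepsilon(\delta)\in(0,1)$ such that the last factor is at most $e^{\delta\lambda}$ for $n\le\varepsilon\lambda$. For large $\lambda$ we thus have
$$
|g_n|\le\lambda^{n-1}e^{-\lambda/2p+5\delta\lambda}\qquad(n\le\varepsilon\lambda). \tag{4.4}
$$

Substitute (4.4) in (2.7), and use (2.6) for $n>\varepsilon\lambda$. For $r\le1$ this gives
$$
M\le e^{-(1/p-10\delta-2\sqrt r)\lambda}+r^{\varepsilon\lambda-1}e^{(2A+2)\lambda}.
$$
Once $r$ is small enough, the second term is $O(e^{-\lambda})$. Hence $\liminf_{k\to\infty}\gamma_-(k)/k^2\ge1/p-10\delta$. As $\delta$ is arbitrary, this and (3.3) complete the proof of (A).

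### 4.2 An integral formula for $\beta=2p$ and $\beta=2/q$

Put $(b,c)=(p,1)$ if $\beta=2p$, and $(b,c)=(q,-1/q)$ if $\beta=2/q$. For $h\in\mathbb C^b$ define the entire function $\xi_h$ by
$$
B_h(w):=\prod_{a=1}^b(1-h_a/w)^c=1-\int_0^\infty\xi_h(t)e^{-wt}dt\qquad(\operatorname{Re}w\text{ large}).
$$
Expanding in $1/w$ shows that, for $s,t\ge0$,
$$
\xi_h(0)=c\sum_ah_a,\qquad\xi_{sh}(t)=s\,\xi_h(st),\qquad|\xi_h(t)|\le|h|_1e^{|h|_1t}. \tag{4.5}
$$
We claim that for non-real $z$, with $\lambda=cz^2$ and $v_a=\zeta_a+z/b$,
$$
g_n(t;\lambda)=\frac{(-1)^{n+b}(b-1)!}{c\,b^b}\,e^{-z^2/2b}\Big\langle\prod_{a=1}^bv_a^{-2}\prod_{i=1}^n\xi_{zv}(t_i)\Big\rangle_{b,1/b}. \tag{4.6}
$$

To prove this we verify (2.9). By Laplace inversion, with a large circle as contour,
$$
\Psi_h(x):=\oint\frac{dw}{2\pi i}\,e^w\prod_jB_h(w-ix_j)=\sum_{S\ne\emptyset}(-1)^{|S|}\int_{\Sigma_{|S|}}\prod_{j\in S}\xi_h(t_j)e^{it_jx_j}\,dt.
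$$
The product of the $B_h$ is $\Pi=\prod_j\prod_{l=0}^b(w_l-ix_j)^{c_l}$, where $w_0=w$, $w_a=w-h_a$, $c_0=-bc$ and $c_a=c$. Every $c_l$ is $1$ or $-\theta$, so $\alpha(c_l^2-c_l)+c_l=1$. This yields a kernel identity of the type known for deformed Calogero-Sutherland operators [16],
$$
\alpha\mathcal G_\theta\Pi=\sum_l\frac1{2c_l}\Omega^{-1}\partial_{w_l}\big(\Omega\,\partial_{w_l}\Pi\big),\qquad\Omega=\prod_{l<l'}(w_l-w_{l'})^{2\alpha c_lc_{l'}}.
$$
Indeed, put $A_l=\sum_j(w_l-ix_j)^{-1}$. Partial fractions show that either side divided by $\Pi$ equals
$$
\frac12\sum_l\Big(c_lA_l^2-\sum_j(w_l-ix_j)^{-2}\Big)+\alpha\sum_{l\ne l'}\frac{c_lc_{l'}A_l}{w_l-w_{l'}}.
$$

Up to a constant, $\Omega=\prod_{a<a'}(h_a-h_{a'})^{2/b}\prod_ah_a^{-2}$. Use as coordinates $H=\sum h_a$ and the centred part $h_\perp$ of $h$. Under the $w$ integral, $\partial_{w_a}=-\partial_{h_a}$ and $\partial_{w_0}$ becomes $b\,\partial_H-1$. The second derivatives in $H$ cancel, leaving
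$$
(2c\alpha\mathcal G_\theta+1/b)\Psi=\Omega^{-1}\nabla_\perp\cdot(\Omega\nabla_\perp\Psi)+2\partial_H\Psi+(\partial_H\log\Omega)\Psi .
$$
Now put $h=zv$, so that $h_\perp=z\zeta$, $H=z^2$ and $2z^2\partial_H=z\partial_z-\zeta\cdot\nabla_\zeta$. With $\omega=\prod_{a<a'}|\zeta_a-\zeta_{a'}|^{2/b}\prod_av_a^{-2}\,e^{-|\zeta|^2/2}$, the equation reads
$$
z^2\omega\,(2c\alpha\mathcal G_\theta+1/b)\Psi=\nabla_\zeta\cdot(\omega\nabla_\zeta\Psi)+z\partial_z(\omega\Psi).
$$
The divergence integrates to zero, since $\omega$ vanishes where two $\zeta_a$ coincide. Therefore
$$
\hat F=e^{-z^2/2b}\Big\langle\prod_av_a^{-2}\,\Psi_{zv}\Big\rangle_{b,1/b}
$$
satisfies the differential equation in (2.9).

For the initial condition let $z=is$ with $s\downarrow0$, and write $U_R(z)=e^{-z^2/2b}\langle R(v)\prod v_a^{-2}\rangle_{b,1/b}$. The Appendix shows that, uniformly over entire $R$ with $|R(v)|\le Ce^{C|v|}$,
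$$
U_R(is)=O(s^{-2}),\qquad\text{and}\qquad U_R(is)=O(s^{-1})\ \text{ if }R(0)=0. \tag{4.7}
$$
When $\sum v_a=z$ we have $\xi_{zv}(t)=\lambda R(v)$, where $R(v)=1+(\xi_{zv}(t)-\xi_{zv}(0))/\lambda$. This $R$ has $R(0)=1$, and it obeys the growth condition uniformly for $|z|\le1$ and $0\le t\le1$. By (4.7),
$$
\hat F=-cz^2U_1(z)\sum_je^{ix_j}+O(s).
$$
In one variable the differential equation makes $\hat F$ a constant multiple of $e^{ix-\alpha\lambda/2}$. So $z^2U_1(z)$ has a limit $Z_b$, which depends only on $b$.

By Cauchy's estimates, $\mathcal G_\theta$ is a bounded operator on the symmetric entire functions with norm $\sup|F(x)|e^{-\max|x_j|}$, since its divided differences are averages of second derivatives. The convergence above holds in this norm. Uniqueness for linear differential equations gives $\hat F=-cZ_bF_\lambda$ on the positive imaginary axis. Analyticity and conjugation extend this to all non-real $z$.

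To find $Z_b$, take $c=1$ and one variable. Then $Z_b=\langle\xi_{zv}(1)\prod v_a^{-2}\rangle_{b,1/b}$ for all non-real $z$. Here $\xi_h(t)=\sum_{l=1}^be_l(h)(-t)^{l-1}/(l-1)!$, with $e_l$ the elementary symmetric functions. As $z\to i\infty$ only the term $l=b$ survives, and $Z_b=(-1)^{b-1}b^b/(b-1)!$. The kernels in (2.8) are determined by $F_\lambda$, by induction on $n$ and Fourier inversion, so (4.6) follows.

### 4.3 $\beta=2/q$

Here $z=i\sqrt{q\lambda}$, and $zv=\lambda h$ with $h_a=-1+i\sqrt{q/\lambda}\,\zeta_a$. Let $Y$ be the average of the $h_a$ with random Dirichlet$(1/q,\dots,1/q)$ weights. Feynman's parameter formula gives $B_h(w)=\mathbb E\,[w/(w-Y)]$, and hence $\xi_h(u)=-\mathbb E\,Ye^{uY}$. Therefore
$$
|\xi_h(u)|\le Xe^{-u},\qquad X^2:=\mathbb E|Y|^2=1+|\zeta|^2/2\lambda .
$$
Since $|v_a|^2\ge\lambda/q$, for $\lambda\ge1$ formula (4.6) gives $|g_n|\le C\lambda^{n-1}e^{-\lambda/2}\langle X^n\rangle$. By (2.7) and Minkowski's inequality,
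$$
M^{1/2}\le Ce^{-(1+r)\lambda/2}\big\langle Xe^{\sqrt r\lambda X}\big\rangle_{q,1/q}.
$$
The Gaussian weight is $e^{-|\zeta|^2/2}=e^{-\lambda(X^2-1)}$, so
$$
\gamma_-(k)\ge k^2\min_{X\ge1}\big[(X-\sqrt r)^2+X^2-1\big]. \tag{4.8}
$$
This is positive unless $r=1$, which proves (C) for $\beta=2/q$.

### 4.4 $\beta=2p$

Assume that $1/r$ is not one of $1,\dots,p$, and put $I_h(\sigma)=\int_0^\infty|\xi_h(u)|^2e^{-\sigma u}du$. We first show that for every real $h$ with $\sum h_a=1$ there is a $\sigma>0$ such that
$$
\sigma+r\big(I_h(\sigma)-1\big)<|h|^2. \tag{4.9}
$$
By Plancherel's theorem,
$$
I_h(\sigma)-1=\frac1{2\pi}\int_{-\infty}^\infty\Big(\prod_{a=1}^p\Big(1+\frac{h_a^2-\sigma h_a}{u^2+\sigma^2/4}\Big)-1\Big)du ,
$$
the product being $|B_h(\sigma/2+iu)|^2$. At $\sigma=|h|^2$ its factors are non-negative and have arithmetic mean one. So $I_h(|h|^2)<1$, and (4.9) holds, unless every $h_a$ is $0$ or $|h|^2$.

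In the exceptional case $h$ has $m\le p$ non-zero entries, all equal to $1/m$. Then (4.9) is an equality at $\sigma=1/m$, and the same integral gives $I_h'(1/m)=-m$. The left side of (4.9) thus has derivative $1-rm\ne0$ there, so a nearby $\sigma$ gives strict inequality.

Formula (4.6) requires non-real $z$, so for large $\lambda>0$ we introduce
$$
\mathcal N(z)^2=e^{-r\lambda}\sum_n\frac{r^{n-1}}{n!}\|g_n(\cdot\,;z^2)\|^2 .
$$
Then $\mathcal N(\sqrt\lambda)^2=M$. Also $\log\mathcal N$ is subharmonic, because $\mathcal N$ is the norm of an entire function with values in a Hilbert space.

Let $|z-\sqrt\lambda|=1$, and put $h_a=\zeta_a/\sqrt\lambda+1/p$ and $h'=zv/\lambda=h+O(|h|/\sqrt\lambda)$. The Gaussian factors in (4.6) have modulus $e^{-\lambda|h|^2/2+O(\sqrt\lambda)}$. For any $\sigma>0$, inserting $1=e^{\sigma\lambda}\prod_ie^{-\sigma\lambda t_i}$ gives
$$
\int_{\Sigma_n}\prod_i|\xi_{zv}(t_i)|^2dt\le\lambda^2\max_{0\le u\le\lambda}|\xi_{h'}(u)|^2\;e^{\sigma\lambda}\big(\lambda I_{h'}(\sigma)\big)^{n-1}.
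$$
The maximum is polynomially bounded in $\lambda$ and $|h|$, as $\xi_h$ is now a polynomial. By Minkowski's inequality,
$$
\mathcal N(z)\le\frac{e^{C\sqrt\lambda}}{|\operatorname{Im}z|^{2p}}\int_{\sum h_a=1}(1+|h|)^C\exp\Big\{\frac\lambda2\Big(\inf_{\sigma>0}\big[\sigma+r(I_{h'}(\sigma)-1)\big]-|h|^2\Big)\Big\}dh .
$$

The choice $\sigma=3|h'|_1$, with (4.5), shows that the infimum is at most $C|h|$. This deals with large $|h|$. On a compact set of $h$ we use (4.9) and continuity in $h'$. Together these give a $\delta>0$ such that, for large $\lambda$, the infimum is at most $(1-\delta)|h|^2$ for every $h$.

Since $|h|^2\ge1/p$, it follows that $\mathcal N(z)\le|\operatorname{Im}z|^{-2p}e^{-\delta\lambda/3p}$ for large $\lambda$. Averaging the logarithm over the circle $|z-\sqrt\lambda|=1$ gives $M\le Ce^{-2\delta\lambda/3p}$. This completes the proof of (C).

## 5 Discussion

### 5.1 Dependence on $\beta$

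Statements (B) and (C) settle the wave number $k=4\pi\rho$ for every $\beta>0$. There the memory decays exponentially if and only if $2/\beta$ is an integer. It does so in the orthogonal and unitary transitions, and not in the symplectic one.

For fixed $\tau$ the series (2.4) and (2.7) are continuous in $\beta$, so the discontinuities in (1.5) appear only in the limit. The slow decay is also invisible in any one of the correlations $\rho^T_{(n,1)}$. For real $x$, $F_\lambda(x)$ is a limit of averages of a sum of $n$ unimodular terms, so $|F_\lambda|\le n$. The Fourier coefficient of $\rho^T_{(n,1)}$ is therefore at most $n\rho^ne^{-\pi\rho k\tau}$. The orders $n$ which give (1.6) grow in proportion to $\tau$, as Section 3.3 shows.

### 5.2 Remaining questions

The power in (1.6) is not optimal. For $\beta=2$ and $m=1$ it is $\tau^{-5/2}$, whereas (2.10) decays as $\tau^{-3/2}$. We have not shown that $\gamma_-=\gamma_+$ at fixed $k$ in general.

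We expect (C) to hold for every $\beta$, but have not proved this. When $p,q\ge2$, exponential decay has been obtained only for sufficiently small and sufficiently large $k$. When $\beta$ is irrational it has been obtained only for sufficiently small $k$.

## Appendix

Here we prove (3.2) and (4.7). Both rest on the following deformation of contours. Split an integral over a product of horizontal lines into orthants. Parametrize the right and left half-lines by the displacements $\omega_+s$ and $-\omega_-s$, with $s>0$. A pair of variables on opposite sides then contributes a power of $\omega_+s+\omega_-s'$. Each orthant integral is analytic in $\omega_\pm$ as long as $\operatorname{Re}\omega_\pm>0$ and the convergence is locally uniform. It is unchanged by positive rescalings of $\omega_+$ and of $\omega_-$, and so it is constant. Taking $\omega_\pm=e^{\mp i\varphi}$ bends both half-lines down through the angle $\varphi$.

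The case $m=1$ of (3.2) is trivial. For $m\ge2$, the variables $u_l=y_l-y_m$ give
$$
\phi_{m,\nu}(\sigma)=C\int_{\mathbb R^{m-1}}\prod_l|u_l|^{2\nu}\prod_{l<l'}|u_l-u_{l'}|^{2\nu}\,e^{-Q_0(u)-i\sigma\sum u_l/m}\,du, \tag{A.1}
$$
where $C>0$ and $Q_0$ is a positive definite quadratic form. Bend the contours through an angle so small that $\operatorname{Re}Q_0$ remains positive definite, and rescale by $m/\sigma$. This produces the factor $(m/\sigma)^{(m-1)(1+m\nu)}$. By dominated convergence, $Q_0$ drops out of the remaining integral as $\sigma\to\infty$.

In the limiting integral let $\varphi\uparrow\pi/2$. A variable from the right or left half-line acquires the phase $e^{\mp i\pi(\nu+1/2)}$. A pair acquires the phase $e^{\mp i\pi\nu}$, with the sign fixed by the side of its member of larger modulus. Thus the variable with the $l$th smallest modulus carries $e^{\mp i\pi(l\nu+1/2)}$ in total. Summing over the sides gives
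$$
\prod_{l=1}^{m-1}(-2\sin\pi l\nu)\int_{(0,\infty)^{m-1}}\prod_ls_l^{2\nu}e^{-s_l}\prod_{l<l'}|s_l-s_{l'}|^{2\nu}\,ds, \tag{A.2}
$$
which proves (3.2). Such products of sines are familiar from Dotsenko-Fateev integrals [17].

For (4.7), note that $U_R$ is analytic in the upper half plane and has Gaussian decay along horizontal lines. Its Fourier transform along any such line is
$$
\hat U(x)=\int U_R(z)e^{-ixz}dz=C\int_{(\mathbb R+i\epsilon)^b}R(v)\prod_{a<a'}|v_a-v_{a'}|^{2/b}\prod_av_a^{-2}e^{-v_a^2/2-ixv_a}\,dv, \tag{A.3}
$$
independently of $\epsilon>0$. The choice $\epsilon=1/b$ gives $|\hat U(x)|\le Ce^x$ for all real $x$.

For $x\ge1$ take $\epsilon=1/x$ and bend the half-lines through $\pi/8$, which keeps them away from the origin. On the bent contours $R(v)e^{-\sum v_a^2/2}$ is $O(1)$, and it is $O(|v|)$ if $R(0)=0$. Rescaling by $1/x$ produces the factor $x^{-(b-1)+2b-b}=x$. So $\hat U(x)=O(x)$ in general, and $\hat U(x)=O(1)$ if $R(0)=0$. Substituting these bounds in
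$$
U_R(is)=\frac1{2\pi}\int_{-\infty}^\infty\hat U(x)e^{-sx}dx\qquad(0<s\le1/2)
$$
gives (4.7).
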